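\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{hyp}{Hypothesis}
\newtheorem{defin}{Definition}
\newtheorem{pro}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OR}{\operatorname{OR}}

\title{A Nearly Tight Time Bound for Properly Learning Submodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Submodular functions with values in $[0,1]$ can be learned to error $\eps$ from uniformly random examples in time $\mathrm{poly}(n)\,2^{\tilde O(\eps^{-4/5})}$. However, the hypothesis obtained in this way need not be submodular, and the fastest known proper learner takes time $\mathrm{poly}(n)\,2^{\tilde O(\eps^{-2})}$. We prove that the slower bound is optimal, up to logarithmic factors in the exponent, under the randomized exponential time hypothesis. The lower bound holds for $\ell_1$ error and for every learner that outputs a non-negative submodular function. It also holds for the running time of $\ell_1$ testers for the class. Both tasks therefore need superpolynomially more time than data. The proof decomposes a constraint system into two coverage functions, and shows that the values of a submodular function at typical points and at a few corners of the cube control its behavior in exponentially rare regions.
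\end{abstract}

\section{Introduction}

Submodular functions are learned from data in problems ranging from the modeling of valuations~\cite{BH} to private query release~\cite{GHRU}. The learned function is often handed to an optimization routine whose guarantee requires a non-negative submodular objective~\cite{FMV}. One then needs a \emph{proper} learner, whose hypothesis belongs to the same class as the target. For targets $f:\{0,1\}^n\to[0,1]$ and the uniform distribution, the first algorithms ran in time $n^{O(1/\eps^2)}$~\cite{GHRU,CKKL}. This was improved to $\mathrm{poly}(n)2^{O(1/\eps^4)}$ in~\cite{FKV}, where $2^{\Omega(\eps^{-2/3})}$ examples were also shown to be necessary for $\ell_1$ error. Feldman and Vondr\'ak gave a proper learner with running time $\mathrm{poly}(n)2^{\tilde O(1/\eps^2)}$~\cite{FV16}, and later an improper learner with running time $\mathrm{poly}(n)2^{\tilde O(\eps^{-4/5})}$, which is nearly optimal for $\ell_2$ error~\cite{FV15}. To our knowledge, the exponent of $1/\eps$ for proper learning has since remained between $4/5$ and $2$ in $\ell_2$, and between $2/3$ and $2$ in $\ell_1$.

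In related settings, properness has turned out to be affordable. Monotone Boolean functions can be learned properly in essentially the time needed to learn them improperly~\cite{LRV}, and proper learners are now available for Lipschitz functions~\cite{LMV}. The usual hardness arguments do not apply directly to our problem. Reductions in the style of~\cite{PV} encode an instance in the distribution, which here is fixed. Recognizing submodularity of a quartic polynomial is coNP-hard~\cite{GS}, but the violations may lie on an exponentially small set that a learner never sees. Other relevant work concerns the number of queries needed to test submodularity, in Hamming distance~\cite{SV,PY} or in the $\ell_p$ model of~\cite{BRY}, for which see~\cite{FV16,BB}. Gaps between the query complexity and the running time of testers are studied in~\cite{FPR}.

In this paper, we show that the exponent for proper learning is $2$, assuming the randomized exponential time hypothesis. The same is true of the running time for testing. Section~\ref{sec:model} defines the two tasks and recalls the upper bound. Section~\ref{sec:family} turns a formula into a difference of coverage functions (Section~\ref{sec:decomp}), builds from them a function that is submodular exactly when the formula is unsatisfiable (Section~\ref{sec:def}), and proves that a satisfying assignment forces every submodular approximation to be substantially negative at one of five known points (Section~\ref{sec:prop}). Section~\ref{sec:lower} derives the lower bounds. There we add many such functions together with a constant that can absorb the negative values of only a few of them. A non-negative hypothesis then reveals formulas that can safely be discarded in a search for a satisfying assignment.

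\section{Proper learning and testing}\label{sec:model}

We identify subsets of $[n]$ with points of $\{0,1\}^n$, and write $\zero$ and $\one$ for the bottom and top points. Expectations and the norms $\|f\|_p=(\E|f|^p)^{1/p}$ refer to the uniform distribution unless stated otherwise. Let $\partial_if(x)=f(x^{i\leftarrow1})-f(x^{i\leftarrow0})$. A function is \emph{increasing} if $\partial_if\ge0$ for all $i$, and \emph{submodular} if $\partial_i\partial_jf\le0$ for all $i\ne j$. We denote by $\mathcal S_n$ the class of submodular functions $\{0,1\}^n\to[0,1]$.

\begin{defin}[Proper learner]
A learner receives $\eps>0$ and independent examples $(x,f(x))$, with $x$ uniform and $f\in\mathcal S_n$. It is proper if, with probability at least $2/3$, it outputs some $h\in\mathcal S_n$ with $\|f-h\|_p\le\eps$. The hypothesis may be represented in any way, provided that it can be evaluated at a given point within the time bound of the learner.
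\end{defin}

\begin{defin}[Tester]
A tester receives $\eps>0$ and query access to $f:\{0,1\}^n\to[0,1]$. With probability at least $2/3$, it accepts if $f\in\mathcal S_n$, and rejects if $\|f-h\|_p>\eps$ for all $h\in\mathcal S_n$.
\end{defin}

A learner or tester for some $p\ge1$ is also one for $p=1$, so we prove the lower bounds for $p=1$. If time is unlimited, $2^{\tilde O(\eps^{-4/5})}\log n$ examples suffice for both tasks when $p\le2$. Indeed, we may run the learner of~\cite[Theorem~1.1]{FV15}, project its hypothesis onto the convex set $\mathcal S_n$, and, for testing, estimate the distance between the projection and $f$.

\subsection{Mathematical preliminaries}

The following upper bound is due to Feldman and Vondr\'ak. We recall the argument to confirm that the hypothesis can be given range $[0,1]$.

\begin{pro}[\cite{FV16}]\label{pro:upper}
For $p\in\{1,2\}$, there are a proper learner and a tester with running time $\mathrm{poly}(n)\,2^{\tilde O(1/\eps^2)}$.
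\end{pro}
\begin{proof}
Let $f_J\in\mathcal S_n$ be the average of $f\in\mathcal S_n$ over the variables outside $J$. By~\cite[Theorem~1.1]{FV16}, some $J$ of size at most $r=O(\eps^{-2}\log(1/\eps))$ has $\|f-f_J\|_2\le\eps/4$. Put $\tau=(\eps/4r)^2$. By estimating the Fourier coefficients of degrees one and two, we find a set $I$ of size $O(\tau^{-2})$ containing every variable that occurs in such a coefficient of magnitude at least $\tau$. As $-2\le\partial_i\partial_jf\le0$, we have $\|\partial_i\partial_jf\|_2^2\le8|\hat f(\{i,j\})|$. Hence, for $i\in J\setminus I$,
\[
\sum_{S:\,i\in S\subseteq J}\hat f(S)^2\le\hat f(\{i\})^2+\frac1{16}\sum_{j\in J\setminus\{i\}}\|\partial_i\partial_jf\|_2^2\le r\tau ,
\]
and so $\|f-f_{I\cap J}\|_2\le\eps/2$.

For each subset of $I$ of size at most $r$, minimize the empirical squared error over the members of $\mathcal S_n$ that depend only on that subset, and output the best solution. These are $2^{\tilde O(1/\eps^2)}$ convex quadratic programs with at most $2^r$ variables each. By discretization and a union bound, $2^{\tilde O(1/\eps^2)}$ fresh examples make all empirical errors accurate to $\eps^2/4$. The tester runs this learner with accuracy $\eps/2$, rejects if it exceeds its time bound, and otherwise estimates $\|f-h\|_p$.
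\end{proof}

\begin{pro}[\cite{FMV}]\label{pro:max}
Every non-negative submodular function $h$ satisfies $\max h\le4\,\E h$.
\end{pro}

We use the randomized exponential time hypothesis in its form for clauses, which is equivalent to the form for variables by the sparsification lemma~\cite{IPZ}.

\begin{hyp}\label{hyp:eth}
For some $c_0>0$, no bounded-error randomized algorithm decides the satisfiability of 3-CNF formulas with $\ell$ clauses in time $O(2^{c_0\ell})$.
\end{hyp}

A \emph{constraint graph} over an alphabet $\Sigma$ is a loopless multigraph in which each edge carries a set of permitted pairs of labels for its endpoints.

\begin{pro}[Quasilinear PCP theorem~\cite{BS,Dinur}]\label{pro:pcp}
There are an alphabet $\Sigma$ of size $\beta\ge2$, constants $a,d\ge1$ and $\eta,\lambda\in(0,1]$, and a polynomial-time map with the following properties. Given a sufficiently large $\ell$ and a 3-CNF formula $\varphi$ with at most $\ell$ clauses, it produces a constraint graph over $\Sigma$ of maximum degree at most $d$ on $k=k(\ell)$ vertices, where $\ell\le k\le\ell\log^a\ell$, such that:
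\begin{enumerate}
\item if $\varphi$ is satisfiable, some labeling satisfies every edge;
\item otherwise, every labeling violates at least $\eta k$ edges;
\item at least $\lambda\min(|S|,k-|S|)$ edges leave each set $S$ of vertices.
\end{enumerate}
\end{pro}

The normalizations in this statement are standard. Disjoint copies and isolated vertices make the number of vertices depend only on $\ell$, and a superimposed expander with trivial constraints gives the third property. Below, all constants depend only on those of Proposition~\ref{pro:pcp}, and asymptotic notation refers to $k\to\infty$.

\section{A function that encodes satisfiability}\label{sec:family}

In this section we fix a formula $\varphi$ and its constraint graph.

\subsection{A decomposition into coverage functions}\label{sec:decomp}

Take one Boolean variable $w_{v,b}$ for each vertex $v$ and label $b\in\Sigma$, and say that $v$ \emph{holds} $b$ if $w_{v,b}=1$. Let $S(w)$ be the set of vertices that hold at least one label. An edge is \emph{good} if each endpoint holds exactly one label and these labels satisfy its constraint. It is \emph{bad} if it has an endpoint in $S(w)$ and is not good. Fix a rational $\alpha$ with $0<\alpha\le\min\{1/4,\lambda\eta/(2d)\}$, and set
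\begin{equation}
D(w)=\alpha\,|S(w)|-\#\{\text{bad edges}\}.
\end{equation}
Let $Z(w)$ be the number of variables of $w$ that equal zero.

\begin{lemma}\label{lem:D}
If $\varphi$ is satisfiable, then $D(w^*)=\alpha k$ for some $w^*$. If it is not, then $D\le0$ everywhere. In both cases, $D\le(Z-k/2)_+$.
\end{lemma}
\begin{proof}
A satisfying labeling gives $w^*$. Suppose that $\varphi$ is unsatisfiable, and let $S=S(w)$. Every edge leaving $S$ is bad. If $k-|S|\ge\eta k/(2d)$, there are at least $\lambda\eta|S|/(2d)\ge\alpha|S|$ such edges. Otherwise, give each vertex of $S$ a label that it holds, and label the other vertices arbitrarily. At least $\eta k$ edges are violated, and fewer than $\eta k/2$ edges have no endpoint in $S$. So at least $\eta k/2\ge\alpha|S|$ edges are bad.

For the last claim, at least $k-Z(w)$ vertices hold all $\beta\ge2$ labels. Each of them lies on an edge, by expansion, and that edge is bad. Thus $D\le k/4-(k-Z)/2=(Z-k/2)/2$.
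\end{proof}

We next split $D$ into a submodular and a supermodular part and treat the two separately, a technique used for optimization in~\cite{NB,IB} and for loss functions in~\cite{YB}. We need the form in which a set function is a difference of coverage functions (see also~\cite[Theorem~4.18]{BGILS}). Write $\OR_T(w)=1-\prod_{i\in T}(1-w_i)$. A \emph{coverage function} is a non-negative combination of the functions $\OR_T$ with $T\ne\emptyset$. It is increasing and submodular, and vanishes at $\zero$.

\begin{pro}\label{pro:decomp}
For a constant $W\ge1$, we can write $D=P-N$ in polynomial time, where $P$ and $N$ are coverage functions whose coefficients together sum to at most $Wk$, and each term involves only the variables of one vertex or of two adjacent vertices.
\end{pro}
\begin{proof}
The function $D$ is a sum of one summand for each vertex and one for each edge. Each summand depends on at most $2\beta$ variables and vanishes at $\zero$. The products $\prod_{i\in T}(1-w_i)$ form a basis for the functions of those variables, so the $\OR_T$ with $T\neq\emptyset$ form a basis for the ones that vanish at $\zero$. Only finitely many summands are possible up to renaming, so their coefficients in this basis are bounded. Put the positive terms in $P$ and the negated negative terms in $N$.
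\end{proof}

\subsection{Definition of the function}\label{sec:def}

Fix an integer $s$ with $2^{-s}\le\min\{\alpha/(4W),1/(4\beta)\}$. Replace each $w_{v,b}$ by the disjunction of its own block of $s$ new variables. From now on, $D,P,N$ and $Z$ are functions of the new variables $x\in\{0,1\}^K$, where $K=s\beta k$. Both $P$ and $N$ are still coverage functions, and every term now has at least $s$ variables. Therefore
\begin{equation}\label{eq:saturate}
(P+N)(\one)-\E(P+N)\le2^{-s}Wk\le\alpha k/4 .
\end{equation}
We add two \emph{control variables} $c=(c_1,c_2)$. Their mixed derivative will expose $D$, as in hardness proofs for recognizing submodularity~\cite{GS}.

\begin{defin}\label{def:f}
Let $\psi=(Z-k/2)_+$. For $(c,x)\in\{0,1\}^2\times\{0,1\}^K$, define
\begin{align}
f_\varphi(c,x)&=(1-c_1)(1-c_2)\,P(x)+(1-c_1c_2)\,N(x),\\
\tilde f_\varphi(c,x)&=f_\varphi(c,x)-(1-c_1)(1-c_2)\,\psi(x).
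\end{align}
\end{defin}

The restrictions of $f_\varphi$ to $c=00,10,01,11$ are $P+N$, $N$, $N$ and $0$. In particular, $0\le f_\varphi\le Wk$, and $f_\varphi$ vanishes at the four points $(c,\zero)$ and at $(11,\one)$. We measure how far another function falls below zero at these five points.

\begin{defin}[Deficit]
The deficit of $g:\{0,1\}^2\times\{0,1\}^K\to\mathbb R$ is
\[
\sigma(g)=-\frac14\sum_{c\in\{0,1\}^2}g(c,\zero)-g(11,\one).
\]
\end{defin}

\subsection{Properties of $f_\varphi$}\label{sec:prop}

We show that $f_\varphi$ can always be made submodular by lowering it on an exponentially small set (Theorem~\ref{thm:repair}). When $\varphi$ is satisfiable, however, every sufficiently close submodular function has a deficit of order $k$ (Theorem~\ref{thm:deficit}).

\begin{theorem}\label{thm:repair}
The function $f_\varphi$ is submodular iff $\varphi$ is unsatisfiable. For every $\varphi$, the function $\tilde f_\varphi$ is submodular, takes values in $[-\beta k,Wk]$, and differs from $f_\varphi$ on at most an $e^{-k/(8\beta)}$ fraction of the cube.
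\end{theorem}
\begin{proof}
Let $Q$ be increasing and submodular, and consider $u=(1-c_1)(1-c_2)Q+(1-c_1c_2)N$. For fixed $c$, it is submodular in $x$. The derivative $\partial_{c_1}u=-(1-c_2)Q-c_2N$ is non-increasing in $x$, and likewise for $c_2$. Finally, $\partial_{c_1}\partial_{c_2}u=Q-N$. So $u$ is submodular iff $Q\le N$. Taking $Q=P$, the first claim follows from Lemma~\ref{lem:D}.

The number $Z$ of empty blocks is non-increasing and supermodular. The same holds for $\psi$, which is a convex non-decreasing function of $Z$. Thus $Q=P-\psi$ is increasing and submodular, and $Q\le N$ by Lemma~\ref{lem:D}. This proves that $\tilde f_\varphi$ is submodular. Its range follows from $0\le\psi\le\beta k$. Finally, $Z$ is a sum of $\beta k$ independent indicators with $\E Z\le k/4$, so Hoeffding's inequality gives $\Pr[\psi>0]\le e^{-k/(8\beta)}$.
\end{proof}

Call $F:\{0,1\}^K\to\mathbb R$ \emph{$\Delta$-local} if there is a graph on $[K]$ of maximum degree at most $\Delta$ such that $\partial_iF$ depends only on the neighbors $\Gamma(i)$ of $i$. For $q\in[0,1]^K$, let $\bar F(q)$ be the expectation of $F$ when the variables are independent with means $q_i$.

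The next lemma passes from an approximation on average to an approximation under product distributions far from uniform. The reason is that typical points bound the derivatives of a submodular function from below on sparse random sets. Any excess over these bounds must lower its value at $\zero$. If there is little excess, the derivatives on sparse sets bound those on denser sets from above.

\begin{lemma}\label{lem:rigid}
Fix $\Delta\ge1$ and $\delta\in(0,1/2]$, and put $A=(2/\delta)^{\Delta+1}$. Let $F$ be $\Delta$-local, let $g$ be submodular, and suppose that $e=g-F$ satisfies $\|e\|_\infty\le K^2$ and $\|e\|_1=O(\sqrt K/\log K)$. Then
\begin{equation}\label{eq:ends}
e(\zero)\le o(K),\qquad e(\one)\le o(K),
\end{equation}
and for every $q\in[\delta,1]^K$,
\begin{equation}\label{eq:rigid}
e(\one)+A\,e(\zero)-o(K)\ \le\ \bar e(q)\ \le\ -A\,e(\zero)+o(K).
\end{equation}
The error terms are uniform in $F$, $g$ and $q$.
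\end{lemma}
\begin{proof}
For $\rho\in\{0,1\}^{\Gamma(i)}$ and $t\in[0,1]$, let $a_i(\rho,t)$ be the expectation of $\partial_ie$ when the neighbors of $i$ are fixed to $\rho$ and the other variables are independent with mean $t$. Once the neighbors are fixed, $\partial_iF$ is constant and $\partial_ig$ is non-increasing in the other variables. Hence $a_i(\rho,t)$ is non-increasing in $t$.

We first bound $\xi=\sum_{i,\rho}|a_i(\rho,1/2)|$. Define
\[
\Psi(x)=\sum_{i=1}^K2(2x_i-1)\operatorname{sign}a_i(x_{\Gamma(i)},1/2).
\]
Averaging $2(2x_i-1)e(x)$ over $x_i$ gives $\partial_ie(x)$, so
\[
\E[e\Psi]=\sum_{i,\rho}2^{-|\Gamma(i)|}\,|a_i(\rho,1/2)|\ge2^{-\Delta}\xi .
\]
We have $\E\Psi=0$ and $|\Psi|\le2K$, and changing one variable changes $\Psi$ by at most $4(\Delta+1)$. By McDiarmid's inequality, $|\Psi|$ exceeds $M=4(\Delta+1)\sqrt{2K\ln K}$ with probability at most $2K^{-4}$. Consequently,
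\[
\xi\le2^\Delta\left(M\|e\|_1+4/K\right)=o(K).
\]

Next we move along the diagonal. Let $\mu_t(\rho)$ be the probability of $\rho$ when each variable has mean $t$. Then
\begin{equation}\label{eq:russo}
\frac{d}{dt}\,\bar e(t\one)=\sum_{i,\rho}\mu_t(\rho)\,a_i(\rho,t).
\end{equation}
By monotonicity of $a_i$, this is at least $-\xi$ for $t\le1/2$, and at most $\xi$ for $t\ge1/2$. Since $|\bar e(\one/2)|\le\|e\|_1$, we obtain
\begin{equation}\label{eq:diag}
\bar e(t\one)\le\|e\|_1+\xi=o(K)\qquad\text{for all }t\in[0,1].
\end{equation}
This includes Equation~\eqref{eq:ends}.

Now put $R=\sum_{i,\rho}a_i(\rho,\delta)_+$. For $t\le1/2$, the negative terms in Equation~\eqref{eq:russo} sum to at least $-\xi$. For $t\in[\delta/2,\delta]$, we also have $\mu_t(\rho)\ge(\delta/2)^\Delta$ and $a_i(\rho,t)_+\ge a_i(\rho,\delta)_+$. Integration over $[0,1/2]$ gives $\bar e(\one/2)-e(\zero)\ge R/A-\xi$, and therefore
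\begin{equation}\label{eq:R}
R\le-A\,e(\zero)+o(K).
\end{equation}

Finally, consider any point of $[\delta,1]^K$. Fixing the neighbors of $i$ and lowering the means of all other variables to $\delta$ can only increase the expectation of $\partial_ie$. Thus $\partial\bar e/\partial q_i\le\sum_\rho a_i(\rho,\delta)_+$ throughout this box. Integrating along the segments from $\delta\one$ to $q$ and from $q$ to $\one$ yields
\[
\bar e(q)\le\bar e(\delta\one)+R,\qquad e(\one)\le\bar e(q)+R .
\]
Together with Equations~\eqref{eq:diag} and~\eqref{eq:R}, this proves Equation~\eqref{eq:rigid}.
\end{proof}

\begin{theorem}\label{thm:deficit}
There is a constant $\gamma>0$ with the following property. Let $g$ be submodular, with $\|g-f_\varphi\|_\infty\le k^2$ and $\|g-f_\varphi\|_1\le\sqrt k/\log k$. Then $\sigma(g)\ge-o(k)$. If $\varphi$ is satisfiable and $k$ is sufficiently large, then $\sigma(g)\ge\gamma k$.
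\end{theorem}
\begin{proof}
Put $\Delta=(d+1)\beta s$, $\delta=\alpha/(4W\Delta)$ and $A=(2/\delta)^{\Delta+1}$. Each restriction $f_\varphi(c,\cdot)$ is $\Delta$-local, with two variables being neighbors when they belong to the same vertex or to adjacent vertices. Each error $e_c=g(c,\cdot)-f_\varphi(c,\cdot)$ has $\|e_c\|_1\le4\sqrt k/\log k$. So Lemma~\ref{lem:rigid} applies to all four of them.

Write $\sigma=\sigma(g)=-\frac14\sum_ce_c(\zero)-e_{11}(\one)$. By Equation~\eqref{eq:ends}, each of its five terms is at least $-o(k)$. This proves the first claim, and also shows that
\begin{equation}\label{eq:corners}
e_c(\zero)\ge-4\sigma-o(k)\quad\text{for all }c,\qquad e_{11}(\one)\ge-\sigma-o(k).
\end{equation}
By submodularity, $g(00,\one)-g(11,\one)\ge g(00,x)-g(11,x)$ for every $x$. The average of the right-hand side is $\E(P+N)\pm o(k)$. Equation~\eqref{eq:saturate} therefore gives
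\begin{equation}\label{eq:top}
e_{00}(\one)\ge e_{11}(\one)-\alpha k/4-o(k).
\end{equation}

Suppose now that $\varphi$ is satisfiable, and take $w^*$ from Lemma~\ref{lem:D}. Let $q_i=1$ on the blocks where $w^*$ is one, and $q_i=\delta$ on the other blocks. Each term of $P$ or $N$ has at most $\Delta$ variables, so under $q$ it differs from its value at $w^*$ with probability at most $\Delta\delta$. Hence $\bar D(q)\ge\alpha k-Wk\Delta\delta=3\alpha k/4$. We average the inequality $\partial_{c_1}\partial_{c_2}g\le0$ under $q$, and apply Equations~\eqref{eq:rigid}, \eqref{eq:corners} and~\eqref{eq:top}:
\begin{align*}
0&\ge\bar D(q)+\bar e_{00}(q)+\bar e_{11}(q)-\bar e_{10}(q)-\bar e_{01}(q)\\
&\ge\tfrac34\alpha k+e_{00}(\one)+e_{11}(\one)+A\sum_ce_c(\zero)-o(k)\\
&\ge\tfrac12\alpha k-(2+16A)\,\sigma-o(k).
\end{align*}
As $A\ge1$, the second claim holds with $\gamma=\alpha/(40A)$.
\end{proof}

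\section{Lower bounds on the running time}\label{sec:lower}

Fix the constants
\[
m=\lceil200\beta/\gamma\rceil,\qquad\kappa=\frac{\beta}{\beta+mW},\qquad C=a+3 .
\]
Call a function \emph{admissible} if it is submodular and all its values are at least $-\kappa$. Every non-negative submodular function is admissible.

\begin{theorem}\label{thm:main}
Under Hypothesis~\ref{hyp:eth}, no proper learner and no tester runs in time
\begin{equation}\label{eq:time}
\mathrm{poly}(n)\cdot2^{\,\eps^{-2}/\log^C(1/\eps)} .
\end{equation}
This remains true if the learner may output any admissible hypothesis, and if the tester need only reject functions at $\ell_1$ distance more than $\eps$ from every admissible function.
\end{theorem}

Given $\ell$, let $k=k(\ell)$ and $\Lambda=(\beta+mW)k$. Choose $\eps=\Theta(1/(\sqrt k\log k))$ such that $2\Lambda\eps\le\sqrt k/\log k$. All our functions have $n=\Theta(k)$ variables. Since $\eps^{-2}=O(\ell\log^{a+2}\ell)$, the time bound~\eqref{eq:time} is $2^{O(\ell/\log\ell)}$.

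We cannot check whether a hypothesis is submodular, so a learner does not immediately give a decision procedure. We first show that it lets us discard one formula from a list.

\begin{lemma}\label{lem:discard}
Suppose that a learner with admissible hypotheses runs in time~\eqref{eq:time}. Then there is an algorithm that takes formulas $\varphi_1,\dots,\varphi_m$ with at most $\ell$ clauses each, runs in time $2^{O(\ell/\log\ell)}$, and returns an index $j$. If exactly one of the formulas is satisfiable, then $\varphi_j$ is unsatisfiable with probability $1-e^{-\Omega(k)}$.
\end{lemma}
\begin{proof}
Take $m$ disjoint groups of variables $z^j=(c^j,x^j)$, and define
\[
F(z)=\beta k+\sum_{j=1}^mf_{\varphi_j}(z^j).
\]
This function takes values in $[0,\Lambda]$ and can be evaluated in polynomial time. Let $z^{\downarrow j}$ be obtained from $z$ by setting $x^j=\zero$. Let $z^{\uparrow j}$ be obtained by setting $c^j=11$ and $x^j=\one$. We run Algorithm~\ref{alg:discard}. Any run of the learner or evaluation of its hypothesis that exceeds the time bound is stopped, and that round clears no index. The running time is therefore as claimed on every input.

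\begin{algorithm}[t]
\caption{Discarding one of $m$ formulas}\label{alg:discard}
\begin{algorithmic}[1]
\FOR{$k$ independent rounds}
\STATE Run the learner with accuracy $\eps$ on uniform examples labeled by $F/\Lambda$.
\STATE Let $h$ be its hypothesis, and put $H=\Lambda h$.
\FOR{$j=1,\dots,m$}
\STATE Estimate $\sigma_j=\E\big[(F-H)(z^{\downarrow j})+(F-H)(z^{\uparrow j})\big]$ from $k$ uniform points $z$.
\STATE Mark $j$ as \emph{cleared} in this round if the estimate is below $\gamma k/2$.
\ENDFOR
\ENDFOR
\RETURN an index that was cleared most often
\end{algorithmic}
\end{algorithm}

Suppose that only $\varphi_{j^*}$ is satisfiable. Let $\tilde F$ be obtained from $F$ by replacing $f_{\varphi_{j^*}}$ with $\tilde f_{\varphi_{j^*}}$. By Theorem~\ref{thm:repair}, $\tilde F/\Lambda\in\mathcal S_n$, and $\tilde F$ agrees with $F$ outside an $e^{-k/(8\beta)}$ fraction of the cube. The learner reads $2^{o(k)}$ examples in a round, so with probability $1-o(1)$ all their labels are also those of $\tilde F/\Lambda$. It follows that, with probability at least $2/3-o(1)$, the function $H$ is submodular and
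\begin{equation}\label{eq:H}
H\ge-\kappa\Lambda=-\beta k,\qquad\|H-F\|_1\le\Lambda\eps+\beta k\,e^{-k/(8\beta)}\le\sqrt k/\log k .
\end{equation}
Assume that this event occurs. Proposition~\ref{pro:max}, applied to $H+\beta k$, gives $\|H-F\|_\infty=O(k)$.

Define $g_j(z^j)=f_{\varphi_j}(z^j)+\E[H-F\mid z^j]$. This differs by a constant from $\E[H\mid z^j]$, so it is submodular. Conditional expectation does not increase either norm, so $g_j$ satisfies the hypotheses of Theorem~\ref{thm:deficit}. Since $f_{\varphi_j}$ vanishes at the five points in the definition of the deficit, $\sigma(g_j)=\sigma_j$. Thus
\begin{equation}\label{eq:each}
\sigma_j\ge-o(k)\quad\text{for all }j,\qquad\sigma_{j^*}\ge\gamma k .
\end{equation}

We next bound the sum of the deficits. Let $z^\downarrow$ be obtained from $z$ by setting every $x^j$ to $\zero$. The groups are disjoint, so submodularity gives
\[
\sum_j\big(H(z)-H(z^{\downarrow j})\big)\le H(z)-H(z^\downarrow),\qquad
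\sum_j\big(H(z)-H(z^{\uparrow j})\big)\le H(z)-H(\one).
\]
By Equation~\eqref{eq:H}, both $\sum_jH(z^{\downarrow j})$ and $\sum_jH(z^{\uparrow j})$ are therefore at least $(m-1)H(z)-\beta k$. Both corresponding sums for $F$ equal $(m-1)F(z)+\beta k$. Taking expectations,
\begin{equation}\label{eq:sum}
\sum_j\sigma_j\le4\beta k+2(m-1)\|H-F\|_1=4\beta k+o(k).
\end{equation}
For large $k$, Equations~\eqref{eq:each} and~\eqref{eq:sum} show that at most $20\beta/\gamma\le m/10$ indices have $\sigma_j\ge\gamma k/4$.

As $\|H-F\|_\infty=O(k)$, all $m$ estimates are accurate to $\gamma k/4$ with probability $1-o(1)$. Altogether, with probability at least $0.65$, a round clears at least $0.9m$ indices and does not clear $j^*$. So $j^*$ is cleared with probability at most $0.35$, while some index is cleared with probability at least $0.9\cdot0.65>0.58$. By Hoeffding's inequality, the algorithm returns $j^*$ with probability $e^{-\Omega(k)}$.
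\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that the learner exists. We prune the self-reduction tree of a formula $\varphi$ with $\ell$ clauses, as in the theory of selective and membership comparable sets~\cite{Selman,BKS,Ogihara}. Start with the list containing only $\varphi$. For each of its at most $3\ell$ variables in turn, replace every formula in the list by its two restrictions in that variable. While the list has at least $m$ members, apply Lemma~\ref{lem:discard} to any $m$ of them and delete the one returned. At the end no variables remain, and we report that $\varphi$ is satisfiable iff some member of the list is true.

This procedure never errs on an unsatisfiable formula. If $\varphi$ is satisfiable, the last satisfiable member can be lost only in a call that involves exactly one satisfiable formula. There are at most $3\ell m$ calls, so this happens with probability $o(1)$. The total time is $2^{O(\ell/\log\ell)}$, which contradicts Hypothesis~\ref{hyp:eth}.

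Suppose instead that the tester exists, and run it on $f_\varphi/(Wk)$. If $\varphi$ is unsatisfiable, this function is in $\mathcal S_n$ by Theorem~\ref{thm:repair}. Let $\varphi$ be satisfiable, and suppose that an admissible $h$ is within $\ell_1$ distance $\eps$ of it. Then $g=Wkh$ satisfies $\|g-f_\varphi\|_1\le\sqrt k/\log k$, and Proposition~\ref{pro:max} gives $\|g-f_\varphi\|_\infty=O(k)$. Admissibility implies $\sigma(g)\le2\kappa Wk\le\gamma k/100$, contrary to Theorem~\ref{thm:deficit}. So the tester must reject. It therefore decides satisfiability in time $2^{O(\ell/\log\ell)}$, again a contradiction.
\end{proof}

The proof also covers agnostic proper learners that may make value queries, and whose $\ell_1$ error is at most $\eps$ plus the distance of their input from $\mathcal S_n$. We answer their queries with $F/\Lambda$. This function is within $e^{-k/(8\beta)}$ of $\mathcal S_n$ when exactly one formula is satisfiable, so Equation~\eqref{eq:H} holds as before.

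\section{Discussion and Conclusions}

Non-negativity is what carries information from typical points to rare ones. The targets in our reduction agree with polynomials of constant degree outside an exponentially small set, so predicting their values is easy. The difficulty lies in choosing values on the unseen part of the cube that keep the hypothesis both submodular and bounded below. Our lower bounds tolerate negative values of a small constant size, but they do not cover arbitrary real-valued submodular hypotheses, or testers whose distance is measured to all such functions. Two other cases remain open. Our targets are increasing in all but $2m$ variables, and we do not know the exponent for targets that are increasing in every variable. Nor do we know it for realizable proper learning with value queries.

We have shown that, under the randomized exponential time hypothesis, properly learning or testing $[0,1]$-valued submodular functions under the uniform distribution takes time $\mathrm{poly}(n)\,2^{\tilde\Theta(1/\eps^2)}$, in both $\ell_1$ and $\ell_2$. The algorithm of Feldman and Vondr\'ak is thus optimal up to logarithmic factors in the exponent, although $2^{\tilde O(\eps^{-4/5})}\log n$ examples suffice for either task.

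\end{document}
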